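# Forward and Backward Cyclic Proofs of Safety Are Incomparable over Every Decidable Expansion of Presburger Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The safety of a while program can be expressed by two logically equivalent sequents: every initial state is safe, or every reachable state satisfies the assertion. Tsukada and Unno showed that standard model-checkers search for cyclic proofs of the first. This paper shows that the choice of sequent can decide whether a proof exists. We give a fixed linear-arithmetic program whose second sequent has a cyclic proof, while the first has none over any decidable expansion of $(\mathbb Z,+,<)$. Arbitrary cuts and the full global trace condition are allowed, provided that a proof uses only the fixed-point predicate of its goal. The reversed program gives the opposite separation, and a combination of the two has no proof even when both predicates are allowed. We also eliminate fixed-point cuts from forward proofs of programs that can be reset at any time. Finally, over an arbitrary expansion of $(\mathbb Z,+,<)$, cyclic safety proofs are no stronger than invariants, or than explicit (co)induction on these predicates, exactly when multiplication is definable.

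## 1 Introduction

*Software model-checkers* based on lazy abstraction [McMillan 2006] or property-directed reachability [Bradley 2011] establish safety by finding an inductive invariant in an assertion language that a solver can handle. Tsukada and Unno [2022] recast such algorithms as strategies for building a *cyclic proof*. The proof system is more liberal than the algorithms. A sequent may hold several fixed-point atoms, a cut formula may mention the fixed-point predicate, and cycles need only satisfy the global trace condition. They ask whether model-checking can profit from this freedom. They also suggest using model-checking techniques to find the cut formulas that cyclic provers need.

Their account rests on a choice between two goals. With $\mu R$ for the reachable states and $\nu S$ for the safe states, these are

$$\iota(z)\vdash \nu S(z)\qquad\text{and}\qquad \mu R(z)\vdash\alpha(z).$$

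Unfolding the first executes the program forward, and unfolding the second executes it backward. An invariant proves either goal, so one might expect the choice to affect only the course of the search.

This paper shows that it affects provability. Consider the following program $\mathsf T$, where $\oplus$ is addition modulo $m$, implemented by one addition and a conditional subtraction.

```
loop {
  read n, x, m  with  0 ≤ n  and  0 ≤ x < m;
  a := 0;  repeat n times  a := a ⊕ x;
  b := 0;  repeat n times  b := b ⊕ x;
  assert a = b
}
```

Section 4 defines its transition system, its reverse $\mathsf T^{\mathrm{op}}$, and a program $\mathsf U$ that combines the two.

A *forward proof* is a cyclic proof of the first goal whose only fixed-point predicate is $\nu S$. A *backward proof* is one of the second goal whose only fixed-point predicate is $\mu R$. A *mixed proof* proves either goal and may use both predicates.

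**Theorem 1.1.** *Over every expansion of $(\mathbb Z,+,<)$ with a decidable first-order theory:*

1. *$\mathsf T$ has a backward proof but no forward proof.*
2. *$\mathsf T^{\mathrm{op}}$ has a forward proof but no backward proof.*
3. *$\mathsf U$ is safe but has no mixed proof.*

The programs do not depend on the assertion language. The two proofs that exist use only linear-arithmetic cuts. The negative statements allow arbitrary cut formulas, including quantified formulas containing the permitted fixed-point predicates. Thus no method of finding cuts, and no stronger decidable theory, lets a forward search verify $\mathsf T$.

The key observation is that, in a program that never blocks, the empty set satisfies the defining equation of $\nu S$. Reading a proof under this unintended interpretation turns every cut formula into a first-order formula. What remains is a finite family of definable relations between copies of the program. For $\mathsf T$, these relations define a short list of candidates for $nx\bmod m$. Any structure that defines such lists has an undecidable theory.

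The analysis has two further consequences.

- For programs that can be reset at any time, forward proofs never need cuts containing $\nu S$. Proof search then reduces to a sequence of Horn-clause problems (Theorem 3.5 and Remark 3.6).
- Over any expansion of $(\mathbb Z,+,<)$, decidable or not, forward proofs verify more programs than invariants if and only if multiplication is not definable. The same criterion determines whether they verify a program that explicit (co)induction on $\mu R$ and $\nu S$ cannot (Theorem 4.2).

**Organization of this paper.** Section 2 fixes the proof systems. Section 3 extracts relations from cyclic proofs. Section 4 introduces the programs and gives the positive results. Sections 5 and 6 prove the negative statements of Theorem 1.1. Section 7 compares the results with earlier work, and Section 8 lists open questions.

## 2 Background

### 2.1 Programs and Assertion Languages

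An *assertion language* is a first-order structure $\mathfrak A$ expanding $(\mathbb Z,0,1,+,<)$. "Definable" means first-order definable in $\mathfrak A$. Every integer is definable, so parameters make no difference. Decidable examples include Presburger arithmetic, Büchi arithmetic, and Presburger arithmetic with the function $2^x$.

A *program* $P=(\iota,\tau,\alpha)$ has a state space $\mathcal D=\mathbb Z^d$, a definable set $\iota$ of initial states, a definable transition relation $\tau$, and a definable assertion $\alpha$. States outside $\alpha$ are *bad*. The program is *safe* if no bad state is reachable from $\iota$. An *invariant* is a definable set that contains $\iota$, is closed under $\tau$, and has no bad state.

The *reverse* of $P$ is $P^{\mathrm{op}}=(\neg\alpha,\tau^{-1},\neg\iota)$. Its invariants are the complements of the invariants of $P$.

### 2.2 Cyclic Proofs

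The predicates $\mu R$ and $\nu S$ denote the least fixed point of $\delta_R$ and the greatest fixed point of $\delta_S$, where

$$\delta_R[X](z):=\iota(z)\vee\exists y.\,(X(y)\wedge\tau(y,z)),$$

$$\delta_S[X](z):=\alpha(z)\wedge\forall y.\,(\neg\tau(z,y)\vee X(y)).$$

We use the calculus of Tsukada and Unno [2022, Appendix A]. It is the classical sequent calculus on lists of formulas, with equality, substitution, cut and the structural rules. Read bottom-up, the rules ($\nu$-L) and ($\nu$-R) replace $\nu S(t)$ by $\delta_S[\nu S](t)$ on the left and right, respectively. The rules ($\mu$-L) and ($\mu$-R) unfold $\mu R$ in the same way.

As axioms we allow every sequent that is true in $\mathfrak A$ under all valuations and all interpretations of the symbols $\mu R$ and $\nu S$. This includes induction on the natural numbers for all formulas, and it only strengthens our negative results. The cyclic proofs that we construct need, besides logical axioms, only true fixed-point-free sequents.

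A *cyclic proof* is a finite rooted graph of rule instances that satisfies the *global trace condition*. A *trace* along a path follows a formula occurrence from each conclusion to a corresponding occurrence in the next premise. It *progresses* when it is principal in ($\nu$-R) or ($\mu$-L). The condition requires that some tail of every infinite path carry a trace that progresses infinitely often. Such proofs are sound by the usual argument [Brotherston and Simpson 2011].

### 2.3 Explicit Induction and Coinduction

An *explicit proof* is a finite tree using the same rules, together with the axioms

$$\forall z.(\Phi(z)\Rightarrow\delta_S[\Phi](z))\ \vdash\ \forall z.(\Phi(z)\Rightarrow\nu S(z)),$$

$$\forall z.(\delta_R[\Phi](z)\Rightarrow\Phi(z))\ \vdash\ \forall z.(\mu R(z)\Rightarrow\Phi(z)).$$

The formula $\Phi$ may contain parameters and both fixed-point predicates.

## 3 Cyclic Proofs as Relational Schemes

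This section replaces cyclic proofs by objects that mention only states and definable relations.

### 3.1 Schemes and Certificates

A sequent $I(z_1,\dots,z_k)\vdash\nu S(z_1),\dots,\nu S(z_k)$ describes $k$ copies of a program and claims that at least one is safe. A proof may duplicate a copy, discard it, or execute it. The following definition records these moves. It also allows new copies to appear.

**Definition 3.1 (Scheme).** A *scheme* for $P$ is a finite rooted directed multigraph, all of whose vertices are reachable from the root. Each vertex $v$ has a finite set $\mathrm{Pos}(v)$ of *positions* and a definable relation $I_v\subseteq\mathcal D^{\mathrm{Pos}(v)}$. Each edge $v\to u$ has a partial *parent map* $f$ from $\mathrm{Pos}(u)$ to $\mathrm{Pos}(v)$. Every vertex is of one of two kinds.

- At a *branching vertex* $v$, for every $\bar s\in I_v$ there are an edge $v\to u$ and a tuple $\bar t\in I_u$ such that $t_j=s_{f(j)}$ whenever $f(j)$ is defined.
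- An *execution vertex* $v$ has a distinguished position $j$ and two edges. The *step edge* leads to a vertex $u$ with the same positions. The *failure edge* leads to a vertex $u'$ with $j$ removed. On both edges every position is its own parent. For every $\bar s\in I_v$ we require
$$\tau(s_j,t)\Rightarrow \bar s[j:=t]\in I_u,\qquad \neg\alpha(s_j)\Rightarrow(s_i)_{i\ne j}\in I_{u'}.$$

A *thread* along a path is a sequence of positions, each the parent of the next. It *progresses* when it is at the executed position and the path takes the step edge. We require the *thread condition*: some tail of every infinite path carries a thread that progresses infinitely often.

A scheme is *inhabited* if its root relation is nonempty. It is a *certificate* if all parent maps are total, the root has one position, and the root relation contains $\iota$. ∎

**Lemma 3.2.** *A certificate for $P$ yields a forward proof for $P$. A certificate for $P^{\mathrm{op}}$ yields a backward proof for $P$. In both proofs all cut formulas are fixed-point-free.*

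*Proof.* For the first claim, associate with $v$ the sequent $I_v(\bar z)\vdash(\nu S(z_j))_{j\in\mathrm{Pos}(v)}$.

At a branching vertex, $I_v(\bar z)$ implies the disjunction of the formulas $I_u(\bar z\circ f)$ over the outgoing edges. Cut on this disjunction and split it. Weakening, contraction, exchange and substitution then lead to the sequents of the targets.

At an execution vertex, apply ($\nu$-R) to $\nu S(z_j)$ and split the conjunction. In the premise containing $\alpha(z_j)$, a cut on $I_{u'}$ leads to the sequent of $u'$. In the other premise, decompose the quantifier and the disjunction. A cut on $I_u$ leads to the sequent of $u$. The side premises of these cuts hold by Definition 3.1.

One more cut connects the goal to the root. Threads become traces with the same progress points.

For the second claim use the sequents $I_v(\bar z),(\mu R(z_j))_j\vdash{}$ and the rule ($\mu$-L). The two disjuncts of $\delta_R$ give the failure edge and the step edge of $P^{\mathrm{op}}$. ∎

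Ordinary model-checking is the case of one copy.

**Proposition 3.3.** *$P$ has an invariant if and only if it has a certificate with at most one position at each vertex.*

*Proof.* Given an invariant, use it to label an execution vertex whose step edge is a loop. Send the failure edge to a vertex with an empty relation and no outgoing edges.

Conversely, take such a certificate. A vertex without positions has an empty relation, since otherwise it would start an infinite path without threads. Let $J$ be the union of the remaining relations. From $s\in I_v$, follow branching edges as in Definition 3.1. By the thread condition this reaches an execution vertex whose relation contains $s$. Hence $s$ is not bad and all its successors lie in $J$. ∎

### 3.2 Removing the Fixed Points from a Proof

The next lemma places no restriction on cut formulas.

**Lemma 3.4.** *Suppose that $P$ has an initial state and a bad state.*

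1. *A forward proof for $P$ yields an inhabited scheme for $P$.*
2. *A backward proof for $P$ yields an inhabited scheme for $P^{\mathrm{op}}$.*
3. *If there is a definable isomorphism from $P^{\mathrm{op}}$ to $P$, a mixed proof for $P$ yields an inhabited scheme for $P$.*

*Part 1 does not need the bad state.*

*Proof.* (1) Call a formula *simple* if it is built from one atom $\nu S(t)$ by universal quantification and by conjunction or disjunction with fixed-point-free formulas. We speak of truth *under $(\eta,X)$* when $\eta$ is a valuation and $\nu S$ is interpreted as $X\subseteq\mathcal D$. Simple formulas are monotone in $X$.

A vertex is a triple $(N,M,M^\dagger)$. Here $N$ is a node of the proof, and $M,M^\dagger$ are disjoint sets of simple occurrences on the right of its sequent. We call their elements *live* and *dead*, and call both kinds *marked*. The positions are the live occurrences. The relation consists of the tuples $(s_\varphi)_{\varphi\in M}$ for which some $\eta$ satisfies:

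- (i) the sequent of $N$ is false under $(\eta,\emptyset)$;
- (ii) each live $\varphi$ is false under $(\eta,\mathcal D\setminus\{s_\varphi\})$;
- (iii) each dead $\varphi$ is false under $(\eta,\mathcal D)$.

This relation is definable: replace $\nu S(t)$ by $\bot$, by $t\ne s_\varphi$ and by $\top$, respectively. The root is the goal with its atom live. Its relation is $\iota$.

The edges are defined by the first applicable case below.

*Case A: $N$ is an axiom, its rule is ($\nu$-L), or some dead occurrence is an atom.* Condition (i) or (iii) fails, so the relation is empty. The vertex is branching and has no edges.

*Case B: the rule is ($\nu$-R) and its principal atom $\nu S(t)$ is unmarked.* The vertex is branching. Its only edge keeps $N$ and makes that atom live. The new position has no parent, and $\eta(t)$ is a suitable state for it.

*Case C: the rule is ($\nu$-R) and its principal atom is live.* The vertex executes this position, whose state is $s=\eta(t)$ by (ii). Both edges pass to the premise and keep the other marks. The formula $\delta_S[\nu S](t)$ is live after the step edge and dead after the failure edge.

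If $\tau(s,s')$, this formula is false under $(\eta,\mathcal D\setminus\{s'\})$. If $s$ is bad, it is false under $(\eta,\mathcal D)$. In either case it is also false under $(\eta,\emptyset)$, by monotonicity. So both requirements of Definition 3.1 hold.

*Case D: any other rule.* The vertex is branching, with one edge for each premise. An occurrence in the premise that contains $\nu S$ and corresponds to a marked occurrence inherits its mark. It is again simple and on the right. For live occurrences this defines the parent map.

Given $\eta$, we must choose a premise and a valuation that preserve (i)–(iii).

If no marked formula is decomposed, choose a premise and a valuation falsifying it with $\nu S=\emptyset$, as in the usual soundness proof. For a cut, the truth value of the cut formula under $(\eta,\emptyset)$ determines the premise. For a substitution, compose $\eta$ with it. For the equality rule, the exchanged terms have equal values. Eigenvariables are not free in the context. In each case the marked formulas keep their truth values under every interpretation of $\nu S$.

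If a marked formula is decomposed, the rule is ($\wedge$-R), ($\vee$-R) or ($\forall$-R). Let $X$ be the set assigned to that formula by (ii) or (iii). Take a conjunct, both disjuncts, or an instance that is false with $\nu S=X$. Monotonicity gives (i).

Keep only the vertices reachable from the root. It remains to check the thread condition. An edge from Case B is always followed by one from Case C. Hence an infinite path of the scheme projects to an infinite path of the proof, which has an infinitely progressing trace. This trace always contains $\nu S$, so it is marked from its first progress point on. If it ever became dead, it would stay dead until its next progress point, where Case A would end the path. Therefore it stays live, and it gives the required thread.

(2) Use the mirror construction. Interpret $\mu R$ as $\mathcal D$ in (i), so that conclusions of ($\mu$-R) fall under Case A. Mark formulas on the left that are built from one atom $\mu R(t)$ by existential quantification and by conjunction or disjunction with fixed-point-free formulas. Require a live formula to be *true* with $\mu R=\{s_\varphi\}$, and a dead one to be true with $\mu R=\emptyset$.

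The formula $\delta_R[\mu R](t)$ is true with $\mu R=\{s'\}$ if $\tau(s',\eta(t))$. It is true with $\mu R=\emptyset$ if $\iota(\eta(t))$. So ($\mu$-L) gives execution vertices for $P^{\mathrm{op}}$. The root relation is $\neg\alpha$.

(3) Interpret $\nu S$ as $\emptyset$ and $\mu R$ as $\mathcal D$ in (i), and use marks of both kinds. A marked formula contains only one fixed-point atom, so each case above applies unchanged. Apply the isomorphism to the states at positions on the left. All execution vertices then execute $P$. ∎

### 3.3 Application: Eliminating Fixed-Point Cuts

Call $P$ *resettable* if it has a single initial state $s_0$ and $\tau(s,s_0)$ holds for every $s$.

**Theorem 3.5.** *For a resettable program over any assertion language, the following are equivalent:*

1. *It has a forward proof.*
2. *It has an inhabited scheme.*
3. *It has a certificate.*
4. *It has a forward proof whose cut formulas are fixed-point-free.*

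*Proof.* By Lemmas 3.2 and 3.4, only (2)⇒(3) needs an argument.

Take vertices $(v,\Theta)$ with $\Theta\subseteq\mathrm{Pos}(v)$. Their positions are $\Theta$ and an extra position $*$, which is always its own parent. Their relation is the projection of $I_v$ to $\Theta$, with $s_0$ at $*$. The new root is the old root with $\Theta=\emptyset$. Its relation is $\{s_0\}$ because the scheme is inhabited.

Along an edge from a branching vertex, the new $\Theta$ consists of the positions with a parent in the old $\Theta$. An execution of $j\in\Theta$ remains an execution. An execution of $j\notin\Theta$, with step edge to $u$, becomes a branching vertex. Its only edge leads to $(u,\Theta\cup\{j\})$ and gives $j$ the parent $*$. This is valid because $\tau(s_j,s_0)$ holds.

All parent maps are now total. Every infinite path projects to a path of the old scheme. An infinitely progressing thread of that path lies in $\Theta$ after its first progress point, so the thread condition is preserved. ∎

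**Remark 3.6.** Fix the graph of a certificate and take the complements of the $I_v$ as unknowns. Each local requirement then becomes a constrained Horn clause; this is the complementation used by Itzhaky et al. [2024]. The thread condition depends only on the graph and is decidable [Lee et al. 2001]. Hence a resettable program has a forward proof exactly when some member of a computable sequence of Horn systems has a definable solution. ∎

## 4 Computing the Same Value Twice

### 4.1 The Programs

An *input* is a triple $w=(n,x,m)$ with $n\ge0$ and $0\le x<m$. We write $\oplus,\ominus$ for addition and subtraction modulo $m$ on $[0,m)$. Both are definable in linear arithmetic with $m$ as a variable.

The states of $\mathsf T$ are the tuples in $\mathbb Z^7$. Its only initial state is $\mathit{init}=(3,0,\dots,0)$, and its only bad state is $\mathit{err}=(-3,0,\dots,0)$. For an input $w$, $0\le i\le n$ and $a,b\in[0,m)$, the *running states* are

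$$\langle1,w,i,a\rangle=(1,n,x,m,i,a,0),\qquad\langle2,w,i,a,b\rangle=(2,n,x,m,i,a,b).$$

They belong to the first and second inner loop, respectively. The transitions are as follows.

| | Source | Target | Condition |
|---|---|---|---|
| T1 | $\mathit{init}$ | $\langle1,w,0,0\rangle$ | $w$ any input |
| T2 | $\langle1,w,i,a\rangle$ | $\langle1,w,i+1,a\oplus x\rangle$ | $i<n$ |
| T3 | $\langle1,w,n,a\rangle$ | $\langle2,w,0,a,0\rangle$ | |
| T4 | $\langle2,w,i,a,b\rangle$ | $\langle2,w,i+1,a,b\oplus x\rangle$ | $i<n$ |
| T5 | $\langle2,w,n,a,b\rangle$ | $\mathit{err}$ | $a\ne b$ |
| T6 | $\langle2,w,n,a,a\rangle$ | $\mathit{init}$ | |
| T7 | $s$ | $\mathit{init}$ | $s$ not running, $s\ne\mathit{init},\mathit{err}$ |
| T8 | $\mathit{err}$ | any state | |

T7 disposes of ill-formed tuples. T8 makes the behaviour after a failed assertion arbitrary.

Define

$$\mathrm{rank}\langle1,w,i,a\rangle=2n+2-i,\qquad\mathrm{rank}\langle2,w,i,a,b\rangle=n+1-i.$$

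Give $\mathit{init}$ and $\mathit{err}$ rank $0$, and ill-formed tuples rank $1$. Every state other than $\mathit{init}$ and $\mathit{err}$ has exactly one successor, and that successor has smaller rank.

For $s=\langle2,w,i,a,b\rangle$, put $\mathrm{gap}(s)=a\ominus b$. For other states put $\mathrm{gap}(s)=0$. A second-loop state is *doomed* if

$$\mathrm{gap}(s)\ne(n-i)x\bmod m.$$

The successor of a doomed state is doomed or is $\mathit{err}$. Rank and gap are definable in linear arithmetic. We do not assume that being doomed is definable.

Finally, let $s^\star$ be $s$ with its first coordinate negated. This involution exchanges $\mathit{init}$ and $\mathit{err}$. The program $\mathsf U$ has the same initial and bad states as $\mathsf T$, and

$$\tau_{\mathsf U}(s,t):=\tau_{\mathsf T}(s,t)\vee\tau_{\mathsf T}(t^\star,s^\star).$$

Thus $\star$ is an isomorphism from $\mathsf U^{\mathrm{op}}$ to $\mathsf U$.

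Clearly $\mathsf T$ is safe. A shortest error path of $\mathsf U$ would neither enter $\mathit{init}$ nor leave $\mathit{err}$. It would therefore use only T1–T5, or only their mirror images. Either case gives an error path of $\mathsf T$, so $\mathsf U$ is safe too.

### 4.2 A Backward Proof

Going backward from an error, we find two different results $a$ and $b$. We undo both loops in lockstep and observe that they cannot both have started from zero.

**Proposition 4.1.** *$\mathsf T^{\mathrm{op}}$ has a certificate in linear arithmetic with at most two positions at each vertex.*

*Proof.* Executing a position now means passing to a predecessor in $\mathsf T$. The three main vertices have the relations

$$I_0=\{\mathit{err}\},$$

$$I_1=\{(\langle2,w,n,a,b\rangle,\langle2,w,i,a,b'\rangle):a\ne b\},$$

$$I_2=\{(\langle2,w,i,a,b\rangle,\langle1,w,i,a'\rangle):a'\ne b\}.$$

The root is $I_0$. After each execution we branch on whether the result is $\mathit{err}$. If so, we keep only that position and return to $I_0$. Otherwise we continue as follows.

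- At $I_0$, execute the only position. The result is $\langle2,w,n,a,b\rangle$ with $a\ne b$. Duplicate it and go to $I_1$.
- At $I_1$, execute the second position. If the result is in the second loop, the pair is again in $I_1$. Otherwise the result is $\langle1,w,n,a\rangle$, and the pair is in $I_2$.
- At $I_2$ with $i>0$, execute both positions in turn. Since $a'\ominus x\ne b\ominus x$, the pair is again in $I_2$.
- At $I_2$ with $i=0$, execute the first position if $b\ne0$. Otherwise $a'\ne0$, and we execute the second. In both cases the only predecessor is $\mathit{err}$.

Label the intermediate vertices by the exact images of these relations, which are definable in linear arithmetic. No executed state is $\mathit{init}$, the bad state of $\mathsf T^{\mathrm{op}}$. So each failure edge can lead to a vertex with an empty relation and no outgoing edges.

Every trip from $I_0$ back to $I_0$ begins by executing the only position, and all later positions descend from it. This gives the thread condition for paths that visit $I_0$ infinitely often. Any other infinite path eventually circles at $I_1$ or at $I_2$. There the second position is kept, and it is executed in every round. ∎

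### 4.3 Cyclic Proofs vs. Invariants and Explicit Induction

**Theorem 4.2.** *For every assertion language, the following are equivalent:*

1. *Multiplication is definable.*
2. *Every safe program has an invariant.*
3. *Every program with a forward proof has an invariant.*
4. *Every program with a forward proof has an explicit proof of the same goal.*

*Proof.* If multiplication is definable, Gödel's coding of finite sequences defines the reachable states of every program. This gives (1)⇒(2). Soundness gives (2)⇒(3). Using the invariant as $\Phi$ gives (3)⇒(4).

Suppose that multiplication is not definable. If $J$ were an invariant of $\mathsf T$, then for $a\in[0,m)$ we would have

$$\langle2,w,0,a,0\rangle\in J\iff a=nx\bmod m,$$

because this state is reachable for that value of $a$ and doomed for every other value. For $n,x\ge0$, the product $nx$ is the eventual value of $nx\bmod m$ as $m$ grows. So $J$ would define multiplication. Hence $\mathsf T$ has no invariant.

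Interpret $\nu S$ as $\emptyset$ and $\mu R$ as $\mathcal D$. Every state has a successor and a predecessor, so both defining equations hold. Every formula $\Phi$ now denotes a definable set $X$. We check the two axioms of Section 2.3 for $\mathsf T$.

If $\emptyset\ne X\subseteq\delta_S[X]$, then $X$ is closed under transitions and omits $\mathit{err}$. Descending in rank shows that $\mathit{init}\in X$. So $X$ would be an invariant, which is impossible.

If $\delta_R[X]\subseteq X$, then $X$ contains $\mathit{init}$ and is closed under transitions. It is not an invariant, so it contains $\mathit{err}$. By T8 it equals $\mathcal D$.

Taking complements gives both axioms for $\mathsf T^{\mathrm{op}}$ as well. Hence explicit proofs for $\mathsf T^{\mathrm{op}}$ are sound under an interpretation that falsifies its forward goal. That goal has a forward proof by Proposition 4.1 and Lemma 3.2, so (4) fails. ∎

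## 5 From Schemes to Short Lists

An invariant of $\mathsf T$ defines $nx\bmod m$. This section shows that any inhabited scheme defines it up to a list whose length is independent of $x$ and $m$.

The thread condition is the size-change termination condition for the inequalities in the following theorem.

**Theorem 5.1** ([Lee 2009]; see also [Ben-Amram and Lee 2009, Section 1]). *For every scheme there are a number $e$ and maps $\rho_v:\mathbb N^{\mathrm{Pos}(v)}\to\mathbb N^e$, definable in linear arithmetic, with the following property. Let $v\to u$ be an edge with parent map $f$. Suppose that $h'_j\le h_{f(j)}$ whenever $f(j)$ is defined, with strict inequality at the executed position if the edge is a step edge. Then $\rho_u(\bar h')$ is lexicographically smaller than $\rho_v(\bar h)$.*

Lee's ranking functions are minima of maxima of lexicographically ordered tuples of variables and constants, which is why they are definable.

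**Proposition 5.2.** *Suppose that $\mathsf T$ has an inhabited scheme with at most $k$ positions at each vertex. Then there are a constant $C$ and a definable family of sets $L(n,x,m)\subseteq[0,m)$ such that, for every input,*

$$nx\bmod m\in L(n,x,m)\qquad\text{and}\qquad|L(n,x,m)|\le C(n+1)^k.$$

*Proof.* Fix an input $w=(n,x,m)$. All definitions below are uniform in $w$.

*Configurations.* A configuration is a triple $c=(v,\Theta,\bar s)$ with $\bar s\in I_v$ and $\Theta\subseteq\mathrm{Pos}(v)$. The positions in $\Theta$ are *tracked*. Each tracked state must be $\mathit{err}$ or a running state with input $w$. We write $c[j]$ for $s_j$.

The *height* of position $j$ is $\mathrm{rank}(s_j)$ if it is tracked, and $2n+3+\mathrm{rank}(s_j)$ otherwise. The *weight* of $c$ is $\rho_v$ applied to its heights.

The *profile* of $c$ consists of $v$, $\Theta$ and the ranks of its tracked states. There are at most $(2n+4)^k$ profiles for each vertex. For each tracked running state, the profile determines the loop and the counter $i$.

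Order the configurations of one profile by weight, breaking ties by a fixed definable well-order of integer tuples. This gives a definable well-order $\preceq$.

*The list.* Fix a profile. For each repetition-free sequence $\sigma$ of tracked positions, we define $c_\sigma$ by induction on the length of $\sigma$. It is the least configuration $c$ with this profile such that

$$\mathrm{gap}(c[j])\ne\mathrm{gap}(c_{\sigma'}[j])\quad\text{for every nonempty prefix }\sigma'j\text{ of }\sigma.\tag{1}$$

It is undefined if there is no such $c$ or if some $c_{\sigma'}$ is undefined.

Let $L(w)$ consist of all values $\mathrm{gap}(c_\sigma[j])$, over all profiles, sequences and positions. The number of choices of $v,\Theta,\sigma,j$ is bounded independently of $w$, and the ranks can be quantified. So $L$ is definable and has the stated size.

*A minimal configuration.* Call a configuration *good* if all its tracked second-loop states are doomed. A good configuration exists, since the root is inhabited and we may take $\Theta=\emptyset$. Choose a good configuration $c=(v,\Theta,\bar s)$ of least weight.

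We move along an edge to a configuration $c'$ as follows.

- If $v$ is branching, use the edge and tuple provided by Definition 3.1. Track the positions whose parents are tracked.
- If $v$ executes $j$ and $s_j=\mathit{err}$, take the failure edge.
- If $v$ executes $j$ and $s_j=\mathit{init}$, then $j$ is untracked. Take the step edge with successor $\langle1,w,0,0\rangle$ and start tracking $j$. Its height falls from $2n+3$ to $2n+2$.
- If $v$ executes $j$ and $s_j$ is any other state, take the step edge with its unique successor. Keep $\Theta$.

In the last case a tracked state cannot move to $\mathit{init}$, because $c$ is good. So $c'$ is a configuration in every case. By Theorem 5.1 its weight is smaller than that of $c$. Hence $c'$ is not good.

A doomed state is followed by a doomed state or by $\mathit{err}$. So the move must have applied T3 at a tracked position $j$. In $c'$ this position is in the second loop with counter $0$. Let $J$ be the set of the other tracked second-loop positions. The states of $c'$ at $J$ are doomed.

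*Finding the value in the list.* Consider the profile of $c'$. We claim that some $c_\sigma\preceq c'$ is doomed at every position of $J$.

Start with the empty sequence. Maintain that $\sigma$ uses only positions in $J$, and that $c_{\sigma'}[l]$ is not doomed for every nonempty prefix $\sigma'l$ of $\sigma$. At each position of $J$, the profile and $w$ determine the unique gap that is not doomed. Therefore (1) says exactly that the states at the positions in $\sigma$ are doomed.

The configuration $c'$ satisfies this condition, so $c_\sigma$ exists and $c_\sigma\preceq c'$. If $c_\sigma[l]$ is not doomed for some $l\in J$, then $l$ does not occur in $\sigma$, and we continue with $\sigma l$. The process stops after at most $|J|$ extensions, proving the claim.

The resulting $c_\sigma$ has smaller weight than $c$, so it is not good. Thus $c_\sigma[j]$ is not doomed. Its counter is $0$, and hence

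$$nx\bmod m=\mathrm{gap}(c_\sigma[j])\in L(w).\qquad∎$$

## 6 From Short Lists to Undecidability

### 6.1 Coding Finite Graphs

We have no definable way to tell which member of a list is correct. The next proof does not need one. It uses only that the correct members fill the interval $[0,m)$ densely, while each list stays finite as $m$ becomes infinite. The coding by best approximations adapts a method of Hieronymi and Tychonievich [2014] and Fornasiero et al. [2017] for expansions of the real line.

**Proposition 6.1.** *Suppose that $\mathfrak A$ defines sets $L(n,x,m)\subseteq[0,m)$ such that, for some function $B:\mathbb N\to\mathbb N$ and every input,*

$$nx\bmod m\in L(n,x,m)\qquad\text{and}\qquad|L(n,x,m)|\le B(n).$$

*Then the halting problem reduces to the first-order theory of $\mathfrak A$.*

*Proof.* Take parameters $m>0$, $x,y,c_0,c_1,c_2\in[0,m)$ and $q,\ell,\varepsilon\ge0$. Put

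$$A_n=\bigcup_{0\le j\le n}L(j,x,m),\qquad V=\bigcup_{0\le j\le q}L(j,y,m),\qquad P_n=A_n\oplus V.$$

These sets contain $0$. For $c\in[0,m)$ define

$$\mathrm{near}_n(c)=\max\{p\in P_n:p\le c\},$$

$$\mathrm{lab}_n(c)=\min\{v\in V:\ |p-\mathrm{near}_n(c)|\le\varepsilon\text{ for some }p\in A_n\oplus v\}.$$

Let

$$Z=\{n\in[1,\ell]:\mathrm{near}_n(c_0)>\mathrm{near}_{n-1}(c_0)+\varepsilon\}.$$

The parameters *code* the following directed graph. Its vertices are the values $\mathrm{lab}_n(c_1)$ for $n\in Z$. Its edges are those pairs $(\mathrm{lab}_n(c_1),\mathrm{lab}_n(c_2))$, for $n\in Z$, whose second component is a vertex. The graph is uniformly definable, and in $\mathfrak A$ it is always finite.

Let $\mathfrak A^*$ be an $\aleph_1$-saturated elementary extension of $\mathfrak A$. We will show that every nonempty finite directed graph is isomorphic to one coded in $\mathfrak A^*$. By elementarity, a sentence about one binary relation then has a finite model exactly when $\mathfrak A$ satisfies "some nonempty coded graph is a model of this sentence". Trakhtenbrot's theorem [Trakhtenbrot 1950] says that the halting problem reduces to this finite satisfiability problem, so the proposition follows.

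Fix a graph on $\{1,\dots,q\}$. List its edges together with all pairs $(u,0)$ for $1\le u\le q$, and let $N$ be the length of this list. From now on we work in $\mathfrak A^*$, and indices $n$ are standard. For each such $n$, elementarity shows that $L(n,x,m)$ is finite and contains the $n$-fold $\oplus$-sum of $x$.

*Step 1: passing to real numbers.* Choose an infinite $m$. For $a\in[0,m)$, let $\mathrm{st}(a)\in[0,1]$ be the standard part of $a/m$. Explicitly, it is the supremum of the nonnegative rationals $j/k$, with $k>0$, such that $jm\le ka$. This map is monotone, is onto by saturation, and satisfies

$$\mathrm{st}(a\oplus b)\equiv\mathrm{st}(a)+\mathrm{st}(b)\pmod 1.$$

Choose $x$ with $\mathrm{st}(x)$ irrational, and put $A=\bigcup_nA_n$. Then $\mathrm{st}(A)$ is countable and dense in $[0,1]$. Let $G$ be the countable subgroup of $\mathbb R$ generated by $1$ and $\mathrm{st}(A)$. Choose $y$ so that no positive integer multiple of $\beta=\mathrm{st}(y)$ lies in $G$.

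The set $P=\bigcup_nP_n$ is countable. By saturation there is an $\varepsilon\in[0,m)$ with $\mathrm{st}(\varepsilon)=0$ that bounds $|p-p'|$ for all $p,p'\in P$ with the same standard part. Hence, for $p,p'\in P$,

$$|p-p'|\le\varepsilon\iff\mathrm{st}(p)=\mathrm{st}(p').\tag{2}$$

Put $Q_n=\mathrm{st}(P_n)$. These sets are finite and increasing, and their union $Q$ is dense in $[0,1]$. For $\xi\in Q_n$ let

$$\lambda_n(\xi)=\min\{v\in V:\xi\in\mathrm{st}(A_n\oplus v)\}.$$

Suppose that $\mathrm{st}(c)\notin Q_n$, and let $\xi$ be the largest element of $Q_n$ below $\mathrm{st}(c)$. Monotonicity and (2) give

$$\mathrm{st}(\mathrm{near}_n(c))=\xi,\qquad\mathrm{lab}_n(c)=\lambda_n(\xi).\tag{3}$$

*Step 2: finding $q+1$ dense labels.* For $\xi\in Q$, the values $\lambda_n(\xi)$ do not increase with $n$ and lie in the finite set $V$. They therefore stabilize at some $\lambda(\xi)$. Moreover, $\mathrm{st}(\lambda(\xi))\in\xi+G$.

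For $0\le j\le q$, the $j$-fold $\oplus$-sum $y_j$ of $y$ belongs to $V$. So $D_j=\mathrm{st}(A\oplus y_j)$ is a subset of $Q\cap(j\beta+G)$ that is dense in $[0,1]$. The cosets $j\beta+G$ are distinct. Hence $\lambda$ takes disjoint sets of values on the different $D_j$.

A finite union of nowhere dense sets is nowhere dense. Thus every open interval in $(0,1)$ has a subinterval in which the points of $D_j$ with one particular label are dense. Apply this for $j=0,\dots,q$ in turn. We obtain an open interval $O\subseteq(0,1)$ and distinct $v_0,\dots,v_q\in V$ such that every $\lambda^{-1}(v_j)$ is dense in $O$.

Call the finitely many components of $O\setminus Q_n$ the *$n$-cells*. There is a number $H(n)>n$ with the following property:

> For all $n'\ge H(n)$ and $0\le j\le q$, each $n$-cell contains a point $\xi\in Q_{n'}$ with $\lambda_{n'}(\xi)=v_j$.

Indeed, choose one point of $\lambda^{-1}(v_j)$ for each cell and each $j$, and wait until their labels have stabilized.

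*Step 3: making $Z$ sparse.* We construct indices $n_i$ and nested intervals $(\xi_i,\zeta_i)\subseteq(0,1)$, for $0\le i\le N$. Start with $n_0=0$ and $\xi_0=0$.

Given $\xi_i\in Q_{n_i}$, choose $\zeta_i>\xi_i$ so that $(\xi_i,\zeta_i)$ lies in the preceding interval, if there is one, and misses $Q_{H(n_i)}$. If $i<N$, let $n_{i+1}$ be the least $n$ for which $Q_n$ meets $(\xi_i,\zeta_i)$. Let $\xi_{i+1}$ be the largest point of this intersection. Then $n_{i+1}>H(n_i)$.

Put $\ell=n_N$, and choose $c_0$ with $\mathrm{st}(c_0)\in(\xi_N,\zeta_N)\setminus Q$. The largest point of $Q_n$ below $\mathrm{st}(c_0)$ is $\xi_i$ for $n_i\le n<n_{i+1}$, and is $\xi_N$ for $n=n_N$. By (2) and (3),

$$Z=\{n_1,\dots,n_N\}.$$

*Step 4: writing a sequence.* Let $u_1,\dots,u_N\in\{0,\dots,q\}$ be arbitrary, and choose a $0$-cell $C_0$. Given an $n_{i-1}$-cell $C_{i-1}$, Step 2 provides a point of $C_{i-1}\cap Q_{n_i}$ whose $\lambda_{n_i}$-label is $v_{u_i}$. Let $C_i\subseteq C_{i-1}$ be the $n_i$-cell with this point as its left endpoint. By (3), any $c$ with $\mathrm{st}(c)\in C_N$ satisfies

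$$\mathrm{lab}_{n_i}(c)=v_{u_i}\qquad(1\le i\le N).$$

Choose $c_1$ in this way for the first components of our list of pairs, and $c_2$ for the second components. The coded graph has vertices $v_1,\dots,v_q$ and is isomorphic to the given graph. ∎

### 6.2 Forward vs. Backward

*Proof of Theorem 1.1.* Proposition 4.1 and Lemma 3.2 give a backward proof for $\mathsf T$ and a forward proof for $\mathsf T^{\mathrm{op}}$. The safety of $\mathsf U$ was shown in Section 4.1.

Since the theory is decidable, Propositions 5.2 and 6.1 show that $\mathsf T$ has no inhabited scheme. By Lemma 3.4, a forward proof for $\mathsf T$ would give one. So would a backward proof for $\mathsf T^{\mathrm{op}}$.

A mixed proof for $\mathsf U$ would give an inhabited scheme for $\mathsf U$, by Lemma 3.4(3). Every transition of $\mathsf T$ is a transition of $\mathsf U$, and the bad states agree. That scheme would therefore also be a scheme for $\mathsf T$. ∎

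**Remark 6.2.** The proof needs only that the halting problem does not reduce to the theory of $\mathfrak A$. Some hypothesis is necessary, since all three programs have invariants when multiplication is definable.

Parts 1 and 2 remain true if T8 is deleted. The certificate stays valid, and Proposition 5.2 never uses T8. The argument does use the outer loop, which lets any copy of the program continue until it fails or reads the chosen input. ∎

## 7 Related work

### 7.1 The strength of cyclic proof systems

**Cuts.** Oda et al. [2021] give a sequent whose cyclic proofs need a cut. The example of Oda and Kimura [2022] is especially close, as it relates reachability predicates that unfold in opposite directions. Those sequents become provable once cuts are admitted. Hetzl and Vierling [2021] prove independence results for clause set cycles, a restricted form of cyclic reasoning. Theorem 1.1 admits all cuts and the full trace condition, and it holds for every decidable assertion language.

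For each decidable language, some safe program must lack a checkable proof, because safety is not recursively enumerable. That argument gives a program depending on the language, and it does not compare the two directions.

**Explicit induction.** Berardi and Tatsuta [2019] separate cyclic proofs from explicit induction using a Henkin model with domain $\mathbb N+\mathbb Z$. They also show that their example becomes provable by induction once an order is added. In the presence of Peano arithmetic the two methods agree [Simpson 2017; Berardi and Tatsuta 2017], and Grotenhuis and Otten [2026] give a direct translation for abstract cyclic systems. Theorem 4.2 also uses an unintended interpretation of the fixed points, but keeps the standard ordered integers. For safety goals with the axioms of Section 2, it identifies the definability of multiplication as the exact boundary.

### 7.2 Software model checking

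**Expressiveness.** Relative completeness for expressive assertion languages goes back to Cook [1978]. The failure of invariants over Presburger arithmetic is also classical [Bergstra and Tucker 1982]. The point of Theorem 4.2 is that one fixed cyclic proof escapes both invariants and explicit induction in every expansion that does not define multiplication.

**Relational reasoning.** Lockstep arguments like that of Proposition 4.1 are standard in relational verification [Shemer et al. 2019; Itzhaky et al. 2024] and in inductive Horn-clause solving [Unno et al. 2017]. Here the copies arise by contraction from a single safety goal. Lemma 3.4 supplies the converse passage, from a proof with arbitrary cuts to relations between copies.

**Forward and backward reasoning.** Frenkel et al. [2026] combine the two directions with prophecy to simplify the formulas used in safety proofs. Their proofs can be converted into more complex inductive invariants. Our programs have no invariant in any decidable assertion language, and for $\mathsf T$ and $\mathsf T^{\mathrm{op}}$ the direction determines whether there is a proof at all.

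## 8 Conclusion and Future Work

Over every decidable expansion of $(\mathbb Z,+,<)$, forward and backward cyclic proofs each verify strictly more programs than invariants, and neither subsumes the other. The program $\mathsf U$ shows that allowing both fixed-point predicates still leaves a simple safe program unproved. Within this calculus and over such a language, any proof for $\mathsf U$ would need a further fixed-point predicate. Our lower bounds do not cover proofs that introduce one.

Two questions remain open here. The first is whether Theorem 1.1 holds for every assertion language that does not define multiplication. Our argument leaves out those whose theories compute the halting problem. The second is whether the Horn systems of Remark 3.6 can be searched incrementally, so that a model-checker adds a second copy of the program when refinement with one copy stalls.
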